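\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round,semicolon]{natbib}

\newtheorem{prop}{Proposition}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{\bf An upper bound theorem for Tukey trimmed regions in dimension $p>2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For $n$ observations in $\IR^p$, the Tukey region of level $k/n$ consists of the points that cannot be placed in a closed halfspace with fewer than $k$ observations. Liu, Mosler and Mozharovskyi showed that it has at most $\frac2p\binom{n}{p-1}$ facets. We prove $p$ explicit bounds, depending on $k$, whose arithmetic mean is exactly this number. They hold for arbitrary data, ties included. One of them extends the facet bound of McMullen's Upper Bound Theorem from the convex hull to all Tukey regions. We show that it is asymptotically attained, with the exact constant, in every dimension whenever $k=o(n)$. At levels near $1/2$ another of the bounds is attained up to a factor $O(p^{3/2})$. For large samples, the smallest of the bounds improves on the earlier one by a factor exponential in $p$, uniformly in the level.
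\end{abstract}

\section{Introduction}

\cite{Tukey75} proposed to rank the points of $\IR^p$ with respect to observations $x_1,\dots,x_n$ by the \emph{depth}
\[
 d(x)=\min_{u\neq0}\ \frac1n\,\#\{i: u^\top x_i\ge u^\top x\}.
\]
The upper level sets $\cD(\kappa)=\{x:d(x)\ge\kappa\}$ are the \emph{Tukey regions}, which serve as multivariate quantiles. Such a region depends on $\kappa$ only through $k=\lceil n\kappa\rceil$. A point has depth less than $k/n$ exactly if it can be strictly separated from some $n-k+1$ observations. This gives the well-known representation
\begin{equation}\label{core}
 \cD(\kappa)=\bigcap_{\#S=n-k+1}\conv\{x_i:i\in S\};
\end{equation}
cf.\ \cite{BaranyP90} and \cite{DonohoG92}. In particular $\cD(\kappa)$ is a polytope. The number of its facets is the number of inequalities that any exact algorithm, such as those of \cite{FojtikLMN22}, must at least output. We ask how large this number can be.

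For $k=1$ the region is the convex hull of the data, and the Upper Bound Theorem of \cite{McMullen70} gives the answer. For $p=3$, \cite{AgarwalSW08} showed that the worst case over all $k$ has order $n^2$; see also \cite{OhA19}. For general $p$ and data in general position, \citet[Proposition~3]{LiuMM19}, hereafter LMM, obtained the bound
\begin{equation}\label{LMM}
 \frac2p\binom{n}{p-1}
\end{equation}
from the fact that $p-1$ observations lie in at most two facet hyperplanes. They point out that it is attained for $n=p+1$. The bound does not involve the level. If their argument is combined with the random sampling technique of \cite{ClarksonS89}, one gets $O(n^{\lfloor p/2\rfloor}k^{\lceil p/2\rceil-1})$ for fixed $p$, but the sampling loses a factor that depends on $p$.

One may also count all hyperplanes through $p$ observations that cut off exactly $k-1$ others. Their number can be superlinear even in the plane \citep{Toth01}, where \eqref{LMM} equals $n$. A conjecture of Eckhoff, Linhart and Welzl says that, below the halving level, points on the moment curve maximize the number of such hyperplanes cutting off \emph{at most} $k-1$ observations; see \cite{StreltsovaW25}. \cite{Wagner06} proved this up to a factor $4$. This cumulative count, however, exceeds the order just mentioned by a factor $k$.

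Our main result, Proposition~\ref{main}, is the following. Put $j=k-1$ and $\ell=n-p-j$. For \emph{every} splitting $p-1=a+b$ into nonnegative integers, the number of facets of $\cD(\kappa)$ is at most
\begin{equation}\label{Ua}
 U_a=\binom{j+a}{a}\binom{\ell+b}{b}+\binom{j+b}{b}\binom{\ell+a}{a}.
\end{equation}
General position is not needed. The LMM bound \eqref{LMM} turns out to be the mean of $U_0,\dots,U_{p-1}$, so we replace a mean by a minimum. For $p=3$, the bound $n(n-1)/3$ is replaced by
\[
 \min\Bigl\{2k(n-k-1),\ \binom{n-k}{2}+\binom{k+1}{2}\Bigr\}.
\]
We further prove three statements about the quality of \eqref{Ua}.
\begin{itemize}
\item If $k=o(n)$, the maximum number of facets is $(1+o(1))\,U_{\lfloor (p-1)/2\rfloor}$ (Proposition~\ref{outer}).
\item If $k=n/2-p+1$ and $n$ is large, $U_0$ is attained up to a factor $O(p^{3/2})$ (Proposition~\ref{deep}).
\item If $n$ is large, then at every level the number of facets is at most an $O(p\,(4/5)^p)$ fraction of \eqref{LMM} (Proposition~\ref{compare}). Here $4/5$ cannot be replaced by a number below $1/2$. We do not determine the best base.
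\end{itemize}

The proof of \eqref{Ua} uses an inequality for skew set pairs. \cite{AlonK85} introduced this approach for the Upper Bound Theorem. We also order the vertices of an arrangement by a linear function, as \cite{Clarkson93} and \cite{Welzl01} do. The new step is to correct this function, separately for each facet, by a multiple of a vector pointing to that facet. This removes one of the $p$ defining observations and prescribes how many of the others enter with each sign, while the order of the facets is retained.

Section~\ref{sec:bound} proves the bounds. Section~\ref{sec:data} constructs data with many facets, first for outer and then for central regions. Section~\ref{sec:compare} compares the bounds with that of LMM, and Section~\ref{sec:concl} lists what remains open.

The following notation is used throughout. We assume $p\ge3$ and consider regions with interior points, so that facets have dimension $p-1$. By \eqref{core} this forces $\ell\ge0$, which we also assume. Let $F_p(n,k)$ be the largest number of facets of such a region $\cD(k/n)$ over all sets of $n$ observations in general position, and $0$ if there is no such region. For $u\in\IR^p$ let
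\[
 A(u)=\{i:u^\top x_i>1\},\qquad I(u)=\{i:u^\top x_i<1\}.
\]
We say that $u$ \emph{cuts off} the observations indexed by $A(u)$, and we put
\[
 \cL=\{u\in\IR^p:\#A(u)\le k-1\}.
\]
Repeated observations are counted with their multiplicities.

\section{Bounds on the number of facets}\label{sec:bound}

We first pass to the polar polytope and describe its vertices. Then we recall the set-pair inequality and derive \eqref{Ua}. The data are arbitrary in this section.

One elementary fact will be used several times.
\begin{itemize}
\item[(V)] If polytopes converge to a polytope $K$ in the Hausdorff metric, then eventually they have at least as many vertices as $K$.
\end{itemize}
Indeed, each vertex of $K$ is the only maximizer on $K$ of some linear function, and maximizing vertices of the approximating polytopes converge to it.

\begin{prop}\label{polar}
The set $\cL$ is bounded if and only if the origin is an interior point of $\cD(\kappa)$. In this case:
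\begin{itemize}
\item[(a)] $\conv\cL$ is the polar polytope of $\cD(\kappa)$, so its vertices correspond bijectively to the facets of $\cD(\kappa)$.
\item[(b)] If $\conv\cL$ has $N$ vertices, then $F_p(n',k)\ge N$ for all $n'\ge n$.
\end{itemize}
\end{prop}

{\bf Proof:} For $\#S=n-k+1$ let $C_S=\conv\{x_i:i\in S\}$. Its polar is $C_S^\circ=\{u:u^\top x_i\le1\text{ for }i\in S\}$, so $\cL=\bigcup_SC_S^\circ$. The set $C_S^\circ$ is bounded exactly if the origin is interior to $C_S$. With \eqref{core} this gives the first claim. Part (a) follows since the polar of the intersection of the $C_S$ is the convex hull of their polars.

For (b), add $n'-n$ observations at the origin, keeping $k$ fixed. This does not change $\cL$. Then perturb the data into general position. Under small perturbations each $C_S$ keeps a fixed ball around the origin in its interior. Hence $C_S^\circ$ varies continuously, and so does $\conv\cL$. Now apply (V) and (a). \hfill$\Box$

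\medskip
For the rest of this section we translate the data so that the origin is interior to $\cD(\kappa)$. The first part of the next statement is a polar counterpart of Proposition~1 of LMM.

\begin{prop}\label{vertex}
Let $u$ be a vertex of $\conv\cL$. There are a set $B$ of $p$ indices and numbers $w_i>0$, $i\in B$, such that the $x_i$, $i\in B$, are linearly independent and satisfy $u^\top x_i=1$, and such that $z=\sum_{i\in B}w_ix_i$ satisfies
\begin{equation}\label{expose}
 z^\top u'<z^\top u\qquad\text{for all }u'\in\cL\setminus\{u\}.
\end{equation}
Moreover, $\#A(u)\le j$ and $\#I(u)\le\ell$.
\end{prop}

{\bf Proof:} Being a vertex, $u$ lies in $\cL$. Thus $\#A(u)\le j$, and $u\in C_S^\circ$ for some $S$. The vectors $z$ for which $u$ is the only maximizer on $\conv\cL$ form a nonempty open set. Choose such a $z$ outside the linear span of any $p-1$ observations. Then \eqref{expose} holds, and $u$ maximizes $z^\top u'$ over $u'\in C_S^\circ$. By linear programming duality, $z$ is a nonnegative combination of observations with $u^\top x_i=1$. By Carath\'eodory's theorem it is a positive combination of linearly independent ones, and by the choice of $z$ there are $p$ of them. This defines $B$ and the $w_i$.

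Let $B'$ be a subset of $B$ of size $p-1$. The $x_i$, $i\in B'$, form a basis together with $z$. So there is a vector $v\ne0$ with $v^\top z=0$ and $v^\top x_i=-1$ for $i\in B'$. By \eqref{expose}, $u'=u+\epsilon v$ is not in $\cL$ for $\epsilon>0$, that is, $\#A(u')\ge k$. For small $\epsilon$ the sets $A(u')$, $B'$ and $I(u)$ are pairwise disjoint. Therefore $\#I(u)\le n-k-(p-1)=\ell$. \hfill$\Box$

\medskip
The following inequality is the two-part case of a theorem of \cite{Alon85}, which extends the skew set-pair inequality of \cite{Frankl82}. We include a short proof.

\begin{prop}[Alon]\label{pairs}
Let $a,b,\alpha,\beta\ge0$ be integers. For $t=1,\dots,N$ let $R_t,R_t',E_t,E_t'$ be subsets of $\{1,\dots,n\}$ with
\[
 \#R_t=a,\quad\#R_t'=b,\quad\#E_t\le\alpha,\quad\#E_t'\le\beta,\quad R_t\cap E_t=R_t'\cap E_t'=\emptyset.
\]
Suppose that $R_s\cap E_t\ne\emptyset$ or $R_s'\cap E_t'\ne\emptyset$ whenever $s<t$. Then $N\le\binom{\alpha+a}{a}\binom{\beta+b}{b}$.
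\end{prop}

{\bf Proof:} Consider the polynomials
\[
 f_t(y,y')=\prod_{\mu=1}^a\prod_{i\in E_t}(y_\mu-i)\cdot\prod_{\nu=1}^b\prod_{i\in E_t'}(y_\nu'-i).
\]
They are symmetric in $y_1,\dots,y_a$, of degree at most $\alpha$ in each of these variables. They are also symmetric in $y_1',\dots,y_b'$, of degree at most $\beta$ in each. The space of all such polynomials has a basis indexed by pairs of multisets of exponents, so its dimension is $\binom{\alpha+a}{a}\binom{\beta+b}{b}$. Substitute the elements of $R_s$ for $y$ and those of $R_s'$ for $y'$. The value of $f_t$ is zero if $s<t$ and nonzero if $s=t$. Hence the $f_t$ are linearly independent. \hfill$\Box$

\medskip
We can now prove the main result.

\begin{prop}\label{main}
Let $x_1,\dots,x_n\in\IR^p$ be arbitrary, and let $\cD(\kappa)$ have interior points. Then $\cD(\kappa)$ has at most $\min\{U_0,\dots,U_{p-1}\}$ facets.
\end{prop}

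{\bf Proof:} Fix $a,b\ge0$ with $a+b=p-1$. By Proposition~\ref{polar} we have to count the vertices of $\conv\cL$. Choose $e\in\IR^p$ such that $e^\top u$ takes distinct values at these vertices.

Let $u$ be a vertex, with $B$, $w_i$ and $z$ as in Proposition~\ref{vertex}. Write $e=\sum_{i\in B}c_ix_i$, and sort $B$ by decreasing ratio $c_i/w_i$, breaking ties arbitrarily. Let $R(u)$ consist of the first $a$ indices and $R'(u)$ of the last $b$. Let $\lambda(u)$ be the ratio of the one remaining index. With $\gamma_i=|c_i-\lambda(u)w_i|$ we have
\[
 e-\lambda(u)z=\sum_{i\in R(u)}\gamma_ix_i-\sum_{i\in R'(u)}\gamma_ix_i .
\]
Let $u'$ be any other vertex, and take the inner product with $u'-u$. Since $u^\top x_i=1$ for $i\in B$, we obtain
\begin{multline}\label{key}
 e^\top(u'-u)+\lambda(u)\,z^\top(u-u')\\
 =\sum_{i\in R(u)}\gamma_i\,(u'^\top x_i-1)-\sum_{i\in R'(u)}\gamma_i\,(u'^\top x_i-1).
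\end{multline}
Here $z^\top(u-u')>0$ by \eqref{expose}. Note also that $R(u)$ and $R'(u)$ are disjoint from $A(u)\cup I(u)$.

First list the vertices with $\lambda(u)\ge0$ by increasing $e^\top u$. If $u'$ comes after $u$, the left side of \eqref{key} is positive. Then one of the terms on the right makes a positive contribution, so
\[
 R(u)\cap A(u')\ne\emptyset\quad\text{or}\quad R'(u)\cap I(u')\ne\emptyset.
\]
By Propositions~\ref{vertex} and~\ref{pairs}, the list has at most $\binom{j+a}{a}\binom{\ell+b}{b}$ entries.

Next list the vertices with $\lambda(u)<0$ by decreasing $e^\top u$. If $u'$ comes after $u$, the left side of \eqref{key} is negative, so
\[
 R(u)\cap I(u')\ne\emptyset\quad\text{or}\quad R'(u)\cap A(u')\ne\emptyset.
\]
This list has at most $\binom{\ell+a}{a}\binom{j+b}{b}$ entries. The two bounds add up to $U_a$. \hfill$\Box$

\medskip
Two of the bounds are of particular use. The first is
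\[
 U_0=\binom{n-k}{p-1}+\binom{k+p-2}{p-1}.
\]
For the second, let $r=\lfloor p/2\rfloor$ and $s=p-1-r=\lfloor(p-1)/2\rfloor$ from now on. Then
\begin{equation}\label{Us}
 U_s=\begin{cases}
 \displaystyle 2\binom{j+s}{s}\binom{\ell+s}{s}&\text{if $p$ is odd},\\[3mm]
 \displaystyle \frac nr\binom{j+s}{s}\binom{\ell+s}{s}&\text{if $p$ is even}.
 \end{cases}
\end{equation}
This number has a geometric meaning. A hyperplane through $p$ out of $n$ points on the moment curve divides the other points into $p+1$ possibly empty runs, which lie on alternating sides. Counting the possible run lengths shows that exactly $U_s$ oriented hyperplanes of this kind have $j$ points on their positive side. For $k=1$ these are the facets of the cyclic polytope, and Proposition~\ref{main} gives McMullen's bound.

\section{Data with many facets}\label{sec:data}

This section presents two constructions. The first matches $U_s$ at low levels, and the second comes close to $U_0$ at levels near $1/2$. Both use degenerate data, which Proposition~\ref{polar}(b) allows.

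\subsection{Outer regions}

We start from a cyclic polytope and place chains of observations just outside some of its edges and vertices. The chains are spaced exponentially, a device also used by \cite{BayerPS98} to realize Scarf complexes on polyhedra. Put $\chi=1$ if $p$ is even and $\chi=2$ if $p$ is odd.

\begin{prop}\label{outer}
If $h\ge r$ and $\nu>k$ are integers and $n\ge h(\nu+2k)+4k$, then
\begin{equation}\label{outerbound}
 F_p(n,k)\ge\chi\binom hr\binom{j+s}{s}(\nu-k)^r.
\end{equation}
Consequently, for all $n$ and $k$,
\begin{equation}\label{sharp}
 \Bigl(1-r(r+16)\sqrt{k/n}\Bigr)\,U_s\le F_p(n,k)\le U_s .
\end{equation}
\end{prop}

{\bf Proof:} {\bf Step 1. The data.} Let $C\subset\IR^p$ be a cyclic polytope with vertices $g_0,\dots,g_{2h+1}$ in their natural order, translated so that the origin is interior. Consider the $h$ disjoint pairs $\{g_{2t-1},g_{2t}\}$, $1\le t\le h$. By Gale's evenness condition \citep[Theorem~0.7]{Ziegler95}, any $r$ of these pairs form the vertex set of a facet if $p$ is even. If $p$ is odd, they do so together with either $g_0$ or $g_{2h+1}$. We call these $\chi\binom hr$ facets \emph{marked}.

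Let $M=p+1$, and let $\epsilon\in(0,M^{-k})$ be small. The data consist of $k$ copies of each vertex of $C$, the $h$ \emph{edge chains}
\[
 \frac{M^{-i}g_{2t-1}+M^ig_{2t}}{M^{-i}+M^i-\epsilon},\quad i=1,\dots,\nu\qquad(1\le t\le h),
\]
and the two \emph{vertex chains}
\[
 \frac{M^{-i}g}{M^{-i}-\epsilon},\quad i=1,\dots,k\qquad(g=g_0,\ g_{2h+1}).
\]
These are $h(\nu+2k)+4k$ observations. No $u\in\cL$ cuts off a vertex of $C$, because each vertex has $k$ copies. So $\cL\subset C^\circ$, and $\cL$ is bounded.

Fix a marked facet with vertex set $\Phi$. The numbers $y_g(u)=(1-u^\top g)/\epsilon$, $g\in\Phi$, are affine coordinates of $u\in\IR^p$, and they are nonnegative on $\cL$. We say that a chain \emph{belongs to} $\Phi$ if it is built from vertices in $\Phi$. An observation in such a chain has the form $x=\sum_{g\in\Phi}\omega_gg\big/\bigl(\sum_g\omega_g-\epsilon\bigr)$, with the weight vector $\omega\ge0$ displayed above. It satisfies
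\[
 u^\top x-1=\frac{\epsilon\,\bigl(1-\omega^\top y(u)\bigr)}{\sum_g\omega_g-\epsilon}.
\]
Thus $u^\top x-1$ has the sign of $1-\omega^\top y(u)$.

{\bf Step 2. Candidates for vertices.} In each of the $r$ edge chains belonging to $\Phi$, select two observations, with indices $\alpha<\beta$ that may depend on the chain. Call those with $\alpha<i<\beta$ \emph{enclosed}. If $p$ is odd, also select one observation, with index $\alpha$, in the vertex chain belonging to $\Phi$, and call those with $i>\alpha$ enclosed. In all, $p$ observations are selected. We admit the selection if exactly $j$ observations are enclosed.

There are $s+1$ chains belonging to $\Phi$, and $\binom{j+s}{s}$ ways to distribute the number $j$ over them. For each distribution, every edge chain allows at least $\nu-k$ choices and the vertex chain, if present, allows one. So the total number of admitted selections, over all marked facets, is at least the right side of \eqref{outerbound}.

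Fix an admitted selection, with weight vectors $\omega^{(1)},\dots,\omega^{(p)}$. The equations $\omega^{(\mu)\top}y=1$, $\mu=1,\dots,p$, split into one nonsingular block per chain. They have a unique solution $y^*$, which does not depend on $\epsilon$. On an edge chain its two coordinates are $(M^{\alpha+\beta},1)/(M^\alpha+M^\beta)$, and the $i$th observation of the chain has
\[
 \omega^\top y^*-1=\frac{(M^i-M^\alpha)(M^i-M^\beta)}{M^i(M^\alpha+M^\beta)}.
\]
On a vertex chain the coordinate is $M^\alpha$, and $\omega^\top y^*=M^{\alpha-i}$.

Define $u^*$ by $y(u^*)=y^*$. Within the chains belonging to $\Phi$, we have $u^{*\top}x>1$ exactly for the enclosed observations and $u^{*\top}x=1$ exactly for the selected ones. As $y^*>0$, we have $u^{*\top}g<1$ for $g\in\Phi$. When $\epsilon\to0$, the hyperplane $u^{*\top}x=1$ tends to the affine hull of $\Phi$, while every remaining observation tends to a convex combination of vertices not in $\Phi$. For small $\epsilon$ these observations therefore satisfy $u^{*\top}x<1$. We fix an $\epsilon$ that works for all of the finitely many selections. Then $u^*\in\cL$, and different selections give different points $u^*$.

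{\bf Step 3. Every candidate is a vertex.} Put $\bar\omega=\sum_\mu\omega^{(\mu)}$, so that $\bar\omega^\top y^*=p$. Suppose that $u\in\cL$ satisfies $\bar\omega^\top y(u)\le p$. The weight vector $\omega$ of an enclosed observation satisfies $\omega\le\bar\omega/M$ in each coordinate. Since $y(u)\ge0$, we get
\[
 \omega^\top y(u)\le p/M<1.
\]
So $u$ cuts off all $j$ enclosed observations, and it cannot cut off any other. In particular $\omega^{(\mu)\top}y(u)\ge1$ for each $\mu$. These $p$ numbers have sum at most $p$, so all equal $1$, and $u=u^*$. Thus $u^*$ is the only minimizer of an affine function on $\cL$, and hence a vertex of $\conv\cL$. Proposition~\ref{polar}(b) now gives \eqref{outerbound}.

{\bf Step 4. Choice of the parameters.} The upper bound in \eqref{sharp} is Proposition~\ref{main}. For the lower bound let $\rho=\sqrt{k/n}$; we may assume $r(r+16)\rho<1$. Take $h=\lceil1/\rho\rceil$ and $\nu=\lfloor(n-4k)/h\rfloor-2k$. Then $r\le h\le2/\rho$ and
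\[
 h(\nu-k)\ge n-4k-h-3kh\ge n-8kh\ge(1-16\rho)n>0.
\]
Also $\binom hr\ge(1-r\rho)^rh^r/r!$. Hence \eqref{outerbound} yields
\[
 F_p(n,k)\ge(1-r\rho)^r(1-16\rho)^r\,\chi\binom{j+s}{s}\frac{n^r}{r!}.
\]
The product of the first two factors is at least $1-r(r+16)\rho$. The product of the others is at least $U_s$, by \eqref{Us}. \hfill$\Box$

\medskip
For example, if $k=o(n)$, then $F_3(n,k)\sim2kn$, $F_4(n,k)\sim kn^2/2$ and $F_5(n,k)\sim k(k+1)n^2/2$.

\subsection{Central regions}

For levels near $1/2$ we use centrally symmetric data in which many $p$-tuples are almost linearly dependent. They lie on lines through the points of a curve on which linear dependence is an additive condition. This idea comes from the orchard problem \citep{BurrGS74}; see \cite{LinS20} for higher dimensions. A logarithmic perturbation of the parameters will turn each dependent tuple into two facets.

\begin{prop}\label{deep}
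If $k\ge p+1$ and $n\ge2k+2p-2$, then
\[
 F_p(n,k)\ge\frac{1}{18\,p^{3/2}}\binom{k+p-1}{p-1}.
\]
\end{prop}

{\bf Proof:} Put $q=p-1$, $m=k+p-1\ge2p$, $m_0=\lfloor m/p\rfloor$ and $m_1=m-m_0$.

{\bf Step 1. Many sets with few sums.} Write $\sigma(R)$ for the sum of the elements of a set $R$. For a uniformly random $q$-subset $R$ of $\{1,\dots,m_1\}$, the variance of $\sigma(R)$ is $q(m_1-q)(m_1+1)/12\le pm^2/12$. Let $J=\lfloor\frac32m\sqrt p\rfloor\ge m_0$. Since $4\sqrt{pm^2/12}+1\le\frac32m\sqrt p$, Chebyshev's inequality gives $J$ consecutive integers that contain $\sigma(R)$ with probability at least $3/4$. Let $\Sigma$ consist of the $m_0$ most probable of them, and let $\cR$ be the family of $q$-subsets with $\sigma(R)\in\Sigma$. We have $m_0\ge m/(2p)$ and
\[
 \binom{m_1}{q}\Big/\binom mq=\prod_{i=0}^{q-1}\Bigl(1-\frac{m_0}{m-i}\Bigr)\ge\Bigl(1-\frac2p\Bigr)^{p-1}\ge\frac19 ,
\]
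as $(1-2/p)^{p-1}$ increases for $p\ge3$. Therefore
\begin{equation}\label{countR}
 \#\cR\ge\frac34\cdot\frac{m_0}{J}\binom{m_1}{q}\ge\frac1{36\,p^{3/2}}\binom mq .
\end{equation}

{\bf Step 2. A polytope with $2\,\#\cR$ vertices.} For $R\in\cR$ put
\[
 Q_R(\xi)=\prod_{t\in R}(\xi-t),\qquad \gamma(R)=\Gamma-\sum_{\mu=1}^q\log Q_R(m+\mu),
\]
where $\Gamma$ is a constant. On the polynomials $Q$ of degree at most $q$, with $[\xi^q]Q$ denoting the coefficient of $\xi^q$, define the linear function
\[
 \varphi_R(Q)=(\gamma(R)+q)\,[\xi^q]Q-\sum_{\mu=1}^q\frac{Q(m+\mu)}{Q_R(m+\mu)}.
\]
Fix $\Gamma$ so large that $\varphi_R(Q_{R'})>0$ for all $R,R'\in\cR$. In particular $\gamma(R)=\varphi_R(Q_R)>0$. With $\rho_\mu=Q_{R'}(m+\mu)/Q_R(m+\mu)>0$ we have
\[
 \gamma(R')-\varphi_R(Q_{R'})=\sum_{\mu=1}^q(\rho_\mu-1-\log\rho_\mu)\ge0.
\]
Equality forces the monic polynomials $Q_R$ and $Q_{R'}$ of degree $q$ to agree at $q$ points, so that $R=R'$. Hence on the polytope
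\[
 K=\conv\{\pm Q_{R'}/\gamma(R'):R'\in\cR\}
\]
the function $\varphi_R$ attains its maximum $1$ only at $Q_R/\gamma(R)$. By symmetry, $K$ has $2\,\#\cR$ vertices.

{\bf Step 3. The data.} Let $T$ be a large integer. We use $m$ \emph{nodes}: the small nodes $1,\dots,m_1$ and the large nodes $T-\sigma$, $\sigma\in\Sigma$. For large $T$, a set of $p$ nodes with sum $T$ contains exactly one large node. So the $p$-sets of nodes with sum $T$ are precisely
\[
 B_R=R\cup\{T-\sigma(R)\},\qquad R\in\cR.
\]
For a small node $t$ let $\lambda_t=1$ and $\eta_t=-\sum_{\mu=1}^q\log(m+\mu-t)$. For a large node let $\lambda_t=T^q$ and $\eta_t=\Gamma$. Then $\sum_{t\in B_R}\eta_t=\gamma(R)$. For small $\delta>0$ put $\tau_t=t+\delta\eta_t$. The data are the $2m$ points $\pm\psi(\tau_t)/\lambda_t$, where
\[
 \psi(\xi)=(1,\xi,\dots,\xi^{p-2},\ \xi^p-T\xi^{p-1})^\top\in\IR^p.
\]

Identify $u\in\IR^p$ with the polynomial $P(\xi)=u^\top\psi(\xi)$. This is a linear isomorphism onto the space $V$ of polynomials of degree at most $p$ with $[\xi^{p-1}]P=-T\,[\xi^p]P$. The vector $u$ cuts off one of the two observations of node $t$ if $|P(\tau_t)|>\lambda_t$, and neither of them otherwise. Since $k-1=m-p$,
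\[
 \cL=\bigcup_B\Pi_B,\qquad \Pi_B=\{P\in V:|P(\tau_t)|\le\lambda_t\text{ for }t\in B\},
\]
where $B$ runs through the $p$-sets of nodes.

Let $W(\xi)=\prod_{t\in B}(\xi-\tau_t)$. The polynomials of degree at most $p$ with prescribed values $y_t=P(\tau_t)$, $t\in B$, are
\[
 P(\xi)=c\,W(\xi)+\sum_{t\in B}\frac{y_t}{W'(\tau_t)}\,\frac{W(\xi)}{\xi-\tau_t},\qquad c\in\IR.
\]
Comparing the two leading coefficients shows that $P\in V$ if and only if
\begin{equation}\label{lead}
 c\,\Bigl(\sum_{t\in B}\tau_t-T\Bigr)=\sum_{t\in B}\frac{y_t}{W'(\tau_t)}.
\end{equation}
The bracket equals $\delta\gamma(R)$ if $B=B_R$. For any other $B$ it tends to a nonzero integer as $\delta\to0$. So for small $\delta>0$ every $\Pi_B$ is bounded, and so is $\cL$.

{\bf Step 4. Two limits.} Let $\delta\to0$ with $T$ fixed. If $B$ is not one of the $B_R$, then $\delta\Pi_B$ tends to $\{0\}$. By \eqref{lead}, $\delta\Pi_{B_R}$ tends to the segment with endpoints $\pm S_RW_R/\gamma(R)$, where
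\[
 W_R(\xi)=(\xi-T+\sigma(R))\,Q_R(\xi),\qquad S_R=\sum_{t\in B_R}\frac{\lambda_t}{|W_R'(t)|}.
\]
Hence $\delta\conv\cL$ tends to $K_T=\conv\{\pm S_RW_R/\gamma(R):R\in\cR\}$.

Now let $T\to\infty$, working in the space of all polynomials of degree at most $p$. Then $W_R/T\to-Q_R$. In $S_R$, each small node contributes $O(1/T)$, and the large node contributes $T^q/Q_R(T-\sigma(R))\to1$. Thus $K_T/T\to K$.

By (V) we can fix $T$ such that $K_T$ has at least $2\,\#\cR$ vertices, and then fix $\delta$ such that $\conv\cL$ has at least as many. Since $n\ge2m$, the claim follows from Proposition~\ref{polar}(b) and \eqref{countR}. \hfill$\Box$

\medskip
For even $n\to\infty$ and $k=n/2-p+1$, Proposition~\ref{deep} and the bound $U_0$ give
\begin{equation}\label{central}
 \frac1{18\,p^{3/2}}\binom{n/2}{p-1}\le F_p(n,k)\le(2+o(1))\binom{n/2}{p-1}.
\end{equation}

\section{Comparison with the LMM bound}\label{sec:compare}

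We now show that the new bound never exceeds \eqref{LMM}, and we estimate the gain at the least favorable level.

\begin{prop}\label{compare}
For all $n$ and $k$,
\[
 \frac1p\sum_{a=0}^{p-1}U_a=\frac2p\binom n{p-1}
 \qquad\text{and}\qquad
 \min\{U_0,U_s\}\le\frac{4^{p-1}+1}{5^{p-1}}\cdot\frac{n^{p-1}}{(p-1)!}.
\]
\end{prop}

{\bf Proof:} Let $q=p-1$. The sum of $\binom{j+a}{a}\binom{\ell+b}{b}$ over $a+b=q$ is the coefficient of $\xi^q$ in $(1-\xi)^{-(j+\ell+2)}$. This coefficient is $\binom{j+\ell+p}{q}=\binom nq$, which proves the identity.

Put $\theta=(j+p/2)/n$, so that $1-\theta=(\ell+p/2)/n$. For $a,b\le q$, the inequality of the arithmetic and geometric means gives $\binom{j+a}{a}\le(\theta n)^a/a!$ and $\binom{\ell+b}{b}\le((1-\theta)n)^b/b!$. Hence
\begin{equation}\label{Ga}
 U_a\le\frac{n^q}{q!}\,G_a(\theta),\qquad G_a(\theta)=\binom qa\bigl(\theta^a(1-\theta)^b+\theta^b(1-\theta)^a\bigr).
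\end{equation}
If $1/5\le\theta\le4/5$, then $G_0(\theta)\le(4^q+1)/5^q$ by convexity. Otherwise $\theta(1-\theta)<4/25$, and we use $a=s\ge1$. For $q=2s$ we have $2\binom{2s}{s}\le4^s$, so $G_s(\theta)\le(4/5)^q$. For $q=2s+1$ we have $\binom{2s+1}{s}\le\frac34\,4^s$, so $G_s(\theta)\le\frac34(4/5)^{2s}\le(4/5)^q$. \hfill$\Box$

\medskip
Thus Proposition~\ref{main} is strictly stronger than \eqref{LMM} unless all $U_a$ coincide. In particular, \eqref{LMM} can only be attained in that case, of which the simplex considered by LMM is an instance. Combining Propositions~\ref{main}, \ref{deep} and~\ref{compare}, we get for the worst case over all levels
\begin{equation}\label{rate}
 \frac{2^{-p}}{18\sqrt p}\ \le\ \limsup_{n\to\infty}\ \frac{\max_kF_p(n,k)}{\frac2p\binom n{p-1}}\ \le\ \frac p2\cdot\frac{4^{p-1}+1}{5^{p-1}}.
\end{equation}

If $n\to\infty$ and $k/n\to\kappa$, the ratio of $\min\{U_0,U_s\}$ to \eqref{LMM} tends to $\frac p2\min\{G_0(\kappa),G_s(\kappa)\}$, with $G_a$ from \eqref{Ga}. Table~\ref{tab} shows some values. For $p=3$ and $p=4$ this limit is less than $1$ at all levels $\kappa\le1/2$ except the single level $\kappa_0=1/2-1/\sqrt{12}\approx0.211$, where it equals $1$.

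\begin{table}[ht]
\begin{center}
\caption{Limiting ratio of $\min\{U_0,U_s\}$ to the LMM bound.}\label{tab}
\medskip
{\small
\begin{tabular}{lcccccc}
\toprule
$p\ \backslash\ \kappa$ & 0.025 & 0.1 & 0.2 & 0.3 & 0.4 & 0.5\\
\midrule
3 & 0.15 & 0.54 & 0.96 & 0.87 & 0.78 & 0.75\\
5 & 0.018 & 0.24 & 0.77 & 0.62 & 0.39 & 0.31\\
9 & $2.2\cdot10^{-4}$ & 0.041 & 0.41 & 0.26 & 0.079 & 0.035\\
21 & $2.9\cdot10^{-10}$ & $1.4\cdot10^{-4}$ & 0.043 & 0.0084 & $3.8\cdot10^{-4}$ & $2.0\cdot10^{-5}$\\
\bottomrule
\end{tabular}}
\end{center}
\end{table}

\section{Concluding remarks}\label{sec:concl}

The number of facets of a Tukey region is at most the minimum of $p$ explicit numbers whose mean is the LMM bound. By \eqref{sharp}, this determines the worst case asymptotically when $k=o(n)$. At a fixed level $\kappa$ it does so up to a relative error $O(p^2\sqrt\kappa)$. By \eqref{central}, the worst case for the most central regions of large samples is smaller than the LMM bound by a factor $2^p$, up to a power of $p$.

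The intermediate levels remain open. The upper bound in \eqref{rate} comes from levels near $1/5$, whereas the lower bound comes from levels near $1/2$, and we do not know the correct exponential rate. For $p=3$ and $p=4$ we also do not know whether \eqref{LMM} is asymptotically attained at $\kappa_0$, the only level at which this is still possible.

\end{document}
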